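# Prototypes or Exemplars: A Memory Gap for Invariant Classifiers

Claude

*Autonomous unpublished manuscript*

We ask which linear classifiers can be learned in one pass with little memory when the result may depend neither on the order of the examples nor on the coordinate system. The mean-of-class prototype classifier can: in dimension $d$, its projection axis is obtained to accuracy $\epsilon$ with $\Theta(d\log(1/\epsilon))$ bits. We show that, under a mild stability assumption, no other choice of axis is this cheap. An invariant classifier that leaves the prototype axis on a single data set at which it is stable needs $\Omega\big(d\min(d,1/\epsilon)\log(2+1/(\epsilon d))\big)$ bits. Nothing is assumed about how the classifier is defined. The proof shows that a learner with little memory must give nearly equal weights to the vertices of any regular simplex in suitably preprocessed data, and it carries this equality along a chain of simplices. We then show that the regularized Fisher discriminant attains the bound up to a constant factor in every regime of $d$ and $\epsilon$. The two lowest levels of memory available to stable invariant classifiers are thus determined, and nothing lies between them.

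## 1 Introduction

A learner that sees each example once must decide what to keep. In prototype models of categorization, it keeps the average of each class (Reed, 1972). In exemplar models, it keeps the examples themselves (Medin & Schaffer, 1978). Machine learning seems to offer many compromises between the two.

Graf, Bousquet, Rätsch, and Schölkopf (2009) showed that every linear classifier with five natural invariances can be written in terms of two generalized prototypes. Classification then consists of a projection onto the axis through these prototypes, followed by a threshold. The trained classifier is therefore always small, but this says nothing about the memory needed to train it. The same authors remark that their invariances exclude online algorithms such as the perceptron, whose output depends on the order of the examples. Yet the mean-of-class classifier is both invariant and online. It is natural to ask which other invariant classifiers share this property.

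This letter shows that essentially none do. If a stable invariant classifier ever projects onto an axis other than the line through the class means, then computing its axis to accuracy $\epsilon$ in one pass takes at least a constant times

$$\Gamma(d,\epsilon)=d\,\min\Big(d,\frac1\epsilon\Big)\log\Big(2+\frac1{\epsilon d}\Big) \tag{1.1}$$

bits. In high dimension, the dependence on the accuracy thus jumps from $\log(1/\epsilon)$ to $1/\epsilon$. The hard data sets have at most $\min(d,1/\epsilon)$ examples, so on them the learner must keep $\Omega(d)$ bits per example, as an exemplar model does.

Earlier one-pass lower bounds for linear prediction treat one problem at a time. Dagan, Kur, and Shamir (2019) proved that $\Omega(d^2)$ bits are needed to find a separator when the margin is of order $d^{-1/2}$. Andoni, Burns, Li, Mahabadi, and Woodruff (2020) obtained a bound for a soft margin support vector machine (SVM) that corresponds to $\Omega(1/\epsilon)$ in our units, and Çekirge, Gay, and Woodruff (2025) obtained exponential bounds for the hard margin SVM. For ridge regression, Shi and Phillips (2021) showed that $O(d/\epsilon)$ real numbers suffice, using the Frequent Directions sketch (Ghashami, Liberty, Phillips, & Woodruff, 2016), but did not prove a matching lower bound.

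Results about whole classes of algorithms have a different scope. Ng (2004) bounded the sample size of rotation invariant learners. Braverman and Ostrovsky (2010) characterized the sums of functions of frequencies that can be streamed. A recent preprint shows that exact order invariance of online gradient descent forces an exponential family ("Order-invariant online learning," 2026). To our knowledge, no memory bound has previously been derived from the symmetries of a classifier alone.

We first define invariance, stability, and memory. We then prove the lower bound and extend it to estimators of location. Next we determine, up to constant factors, the memory of the prototype classifier and of the regularized Fisher discriminant, which shows that the lower bound is optimal. Finally, we apply the bound to margin classifiers and examine its hypotheses.

## 2 Invariant Classifiers and One-Pass Learners

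In this section we fix the classifiers under study and the way their memory is counted.

A data set $\mathcal D=\{(x_i,y_i)\}_{i=1}^n$ is a sequence of patterns in some $\mathbb R^d$ with labels $y_i=\pm1$, both of which occur. The classes have sizes $n_\pm$ and means $\mu_\pm$, and we put $\Delta(\mathcal D)=\mu_+-\mu_-$. The mean and covariance matrix of all the patterns are $\mu$ and $\Sigma$, and $\sigma^2=\operatorname{tr}\Sigma$. We describe a linear classifier by the unit normal $w(\mathcal D)$ of its hyperplane, with $w(\mathcal D)=0$ if it returns none. Logarithms are to base 2.

**Definition 1 (invariant classifier).** *A classifier is invariant if $w$ is unchanged by reordering the examples and by positive scaling of the patterns, changes sign when the labels are inverted, and satisfies $w(U\mathcal D+u)=Uw(\mathcal D)$ for every linear isometry $U:\mathbb R^d\to\mathbb R^{d'}$ and every vector $u$.*

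These are the invariances of Graf et al. (2009), with the convention that padding the patterns with zeros changes nothing. As they observe, such a classifier has a dual expansion

$$w(\mathcal D)=\sum_i\gamma_ix_i,\qquad\sum_i\gamma_i=0. \tag{2.1}$$

Indeed, the reflection in the affine hull of the patterns fixes $\mathcal D$, so its linear part fixes $w(\mathcal D)$.

Invariance does not relate data sets of different sizes. For that we need a weak form of continuity.

**Definition 2 (stability).** *A data set is $\rho$-close to $\mathcal D_0$ if, for some integer $m\ge1$, it is obtained from $\mathcal D_0$ as follows:*

1. *Repeat every example $m$ times.*
2. *Add at most $\rho m$ examples, each in the convex hull of its own class.*
3. *Move every pattern by at most $\rho$, possibly into new dimensions.*

*A classifier is stable at $\mathcal D_0$ if the supremum of $\|w(\mathcal D)-w(\mathcal D_0)\|$ over all $\rho$-close $\mathcal D$ tends to 0 with $\rho$.*

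This does not ask for robustness to outliers, and even the hard margin SVM satisfies it (see section 5). Our model of computation is that of Dagan et al. (2019).

**Definition 3 (one-pass learner).** *A learner with $M$ bits, for streams of length $n$, has a state in $\{0,1\}^M$ and free access to a random string $R$. Its $i$th state is a measurable function of $i$, the previous state, the $i$th example, and $R$. Its output $\hat w$ is a measurable function of the last state and $R$. It is $\epsilon$-accurate on $\mathcal D$ if $w(\mathcal D)=0$, or if $\hat w$ is within $\epsilon$ of $w(\mathcal D)$ or of $-w(\mathcal D)$ with probability at least $2/3$.*

We thus ask only for the projection axis, and not for its orientation or for the threshold. To exclude degenerate inputs, we call $\mathcal D$ *$\kappa$-regular* if its patterns lie in the unit ball, $n_\pm\ge\kappa n$, and $\|\Delta(\mathcal D)\|\ge\kappa$. The *memory* $M(d,\epsilon,\kappa)$ of a classifier is the least $M$ such that, for every $n$, some learner with $M$ bits is $\epsilon$-accurate on all $\kappa$-regular data sets of $n$ examples in $\mathbb R^d$.

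## 3 On the Uniqueness of Prototype Classification

In this section we show that little memory forces the coefficients in equation 2.1 to be nearly constant on each class.

Graf et al. (2009) noted that they are exactly constant when the whole data set is orthonormal, since the examples of a class are then exchanged by symmetries. A regular simplex that forms only part of the data enjoys no such symmetry, because the other examples can tell its vertices apart. However, if the simplex arrives first, the learner does not yet know which vertices will matter. To exploit this, we give each vertex a direction of its own, as in the soft margin preprocessing of Graf et al. We get the following (see appendix A for the proof):

**Proposition 1.** *Let $p\ge1$, $k\ge2$, and $\delta>0$, and let $f_1,\dots,f_k$ be an orthonormal basis of the second factor of $\mathbb R^p\oplus\mathbb R^k$. Let $x_1,\dots,x_k\in\mathbb R^p$ be the vertices of a regular simplex centered at the origin. Let $\mathcal D$ be a $\kappa$-regular data set consisting of the patterns $x_i+\delta f_i$, all with the same label, and of other examples lying in $\mathbb R^p$. For an invariant classifier, put $a_i=f_i^tw(\mathcal D)$, and let $\bar a$ be the average of the $a_i$. If $d\ge2(p+k)$ and $M=M(d,\epsilon,\kappa)$, then*

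$$\Big(\sum_{i=1}^k(a_i-\bar a)^2\Big)^{1/2}\le4\epsilon\,2^{12M/(kd)}. \tag{3.1}$$

A typical data set contains no large regular simplex. Arbitrarily close to it, however, lies a data set in which each class is connected by a chain of such simplices. This leads to an inequality that holds for every invariant classifier, stable or not.

**Proposition 2.** *Let $\mathcal D_0$ have $n_0$ examples, diameter at most $1/2$, and $\Delta_0=\Delta(\mathcal D_0)\ne0$. Let*

$$0<\rho\le\frac{\|\Delta_0\|}8,\qquad0<\kappa\le\kappa_0:=\min\Big(\frac1{n_0+1},\frac{\|\Delta_0\|}2\Big).$$

*There are a constant $B\ge1$ and data sets $\mathcal D_k$, $k\ge2$, depending only on $\mathcal D_0$ and $\rho$, with the following properties. Each $\mathcal D_k$ is $\rho$-close to $\mathcal D_0$ and has at most $Bk$ examples. For every invariant classifier, every $\epsilon>0$, and every $d\ge Bk$,*

$$\operatorname{dist}\big(w(\mathcal D_k),\,\mathbb R\Delta(\mathcal D_k)\big)\le Bk\epsilon\,2^{12M(d,\epsilon,\kappa)/(kd)}. \tag{3.2}$$

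**Proof.** Let $\mathcal D_0$ lie in $\mathbb R^{d_0}$, with the origin in its convex hull, and put $\delta=\rho/2\le1/32$.

*Construction.* For each class, choose a finite sequence of points of its convex hull, called nodes, with consecutive nodes at distance at most $\delta$. Do this so that every example of the class is assigned a node of its own, located at its pattern. Let $L$ be the total number of nodes, and put $m=\lceil L/\rho\rceil k$.

We create two kinds of examples, each with the label of its nodes. In every example, $g$ denotes a new unit vector orthogonal to everything introduced before.

- At each node $c$ we place a *cluster* of patterns $c+\delta g$. It has $m$ members if the node is assigned to an example and $k-1$ members otherwise.
- Between consecutive nodes $c$ and $c'$ we place one *link*,
$$\frac{c+c'}2+\Big(\delta^2-\frac{\|c-c'\|^2}4\Big)^{1/2}g.$$

Call these patterns $x_1,\dots,x_n$. The data set $\mathcal D_k$ has the patterns $X_i=x_i+\delta f_i$, where $f_1,\dots,f_n$ are further new orthonormal vectors.

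The links and the unassigned clusters contain at most $Lk\le\rho m$ examples. Each $X_i$ is within $\sqrt2\,\delta\le\rho$ of its node or midpoint. Hence $\mathcal D_k$ is $\rho$-close to $\mathcal D_0$. It has $n\le(n_0\lceil L/\rho\rceil+L)k$ examples and lies in dimension $d_0+2n$. We take $B$ large enough that $2(d_0+2n)\le Bk$ for all $k$.

In any $\rho$-close data set, each class mean has moved by at most $2\rho$, and each class holds at least a fraction $1/(n_0+1)$ of the examples. Therefore $\mathcal D_k$ is $\kappa$-regular. It remains so if the origin is moved to any point within $\delta$ of the convex hull of $\mathcal D_0$, since all norms are then at most $1/2+\delta+\rho<1$.

*Neighboring coefficients.* Write $w(\mathcal D_k)=\sum_i\gamma_iX_i$ with $\sum_i\gamma_i=0$, so that $f_i^tw(\mathcal D_k)=\delta\gamma_i$. Two members of a cluster are exchanged by the isometry that swaps their vectors $g$ and their vectors $f$, and this isometry fixes all other patterns. Thus $\gamma$ is constant on each cluster.

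Now take a link and $k-1$ members of the cluster at an adjacent node $c$. The $k$ vectors $x_i-c$ are orthogonal and have length $\delta$, so these $x_i$ form a regular simplex. Its center is within $\delta$ of $c$. We move the origin to this center and apply proposition 1, taking for $\mathbb R^p$ the orthogonal complement of the $k$ corresponding vectors $f_i$. The left side of equation 3.1 equals

$$\delta\,|\gamma_{\rm link}-\gamma_{\rm cluster}|\sqrt{1-1/k}.$$

Consequently,

$$|\gamma_{\rm link}-\gamma_{\rm cluster}|\le\tau:=\frac{6\epsilon}\delta\,2^{12M/(kd)}.$$

*Summing along the chains.* Two examples of the same class are joined by at most $2L$ such steps. If $\bar\gamma_\pm$ is the average coefficient in each class, it follows that $|\gamma_i-\bar\gamma_{y_i}|\le2L\tau$ for all $i$. Since $n_+\bar\gamma_+=-n_-\bar\gamma_-$, we have

$$w(\mathcal D_k)=n_+\bar\gamma_+\,\Delta(\mathcal D_k)+\sum_i(\gamma_i-\bar\gamma_{y_i})X_i.$$

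The last sum has norm at most $2L\tau n$. Enlarging $B$ gives equation 3.2. ∎

Stability transfers this inequality from $\mathcal D_k$ to $\mathcal D_0$ and yields our main result.

**Proposition 3 (memory gap).** *Suppose that an invariant classifier is stable at a data set $\mathcal D_0$ for which $w(\mathcal D_0)$ and $\Delta(\mathcal D_0)$ are linearly independent. Then there are constants $c,\kappa_0>0$ such that*

$$M(d,\epsilon,\kappa)\ge c\,\Gamma(d,\epsilon)\qquad\text{whenever }\kappa\le\kappa_0\text{ and }\min(d,1/\epsilon)\ge1/c.$$

*The bound already holds for streams of at most $\min(d,1/\epsilon)$ examples.*

**Proof.** By scaling, we may assume that $\mathcal D_0$ has diameter at most $1/2$. Let $2\beta>0$ be the distance from $w(\mathcal D_0)$ to $\mathbb R\Delta(\mathcal D_0)$. By stability, and because $\Delta$ moves by at most $4\rho$, we can fix $\rho$ so that the left side of equation 3.2 is at least $\beta$ for all $k$. Then

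$$M\ge\frac{kd}{12}\log\frac\beta{Bk\epsilon}\qquad\text{for }2\le k\le d/B.$$

Put $c_1=\beta/(3B)$ and $k=\lfloor c_1\min(d,1/\epsilon)\rfloor$. If $\min(d,1/\epsilon)\ge2/c_1$, this $k$ is admissible and is at least $c_1\min(d,1/\epsilon)/2$. Moreover,

$$\frac\beta{Bk\epsilon}\ge3\max\Big(1,\frac1{\epsilon d}\Big)\ge2+\frac1{\epsilon d}.$$

The claim follows with $c=c_1/24$. The learner has been used only on reordered rigid copies of $\mathcal D_k$, which have at most $Bk\le\min(d,1/\epsilon)$ examples. ∎

The argument does not need two classes. It also singles out the sample mean among estimators of location.

**Proposition 4.** *Let $T$ assign a point to every finite sample. Assume that $T$ ignores the order of the sample and commutes with linear isometries, translations, and scalings. Suppose that $T$ is stable, in the sense of definition 2 with one class, at some sample on which it differs from the mean. Then there is a $c>0$ such that, for $\min(d,1/\epsilon)\ge1/c$, computing $T$ to within $\epsilon$ with probability $2/3$ in one pass over samples in the unit ball of $\mathbb R^d$ takes at least $c\,\Gamma(d,\epsilon)$ bits.*

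**Proof.** The reflection argument gives $T=\sum_i\gamma_iX_i$ with $\sum_i\gamma_i=1$. The proof of proposition 1 uses only the behavior of the output under linear isometries and reorderings, so it applies to $T$. The construction of proposition 2 with one chain gives $|\gamma_i-1/n|\le2L\tau$. The distance from $T$ to the sample mean is thus bounded by the right side of equation 3.2, and we conclude as in proposition 3. ∎

## 4 Non-Margin Classifiers

We now show that the two sides of the gap are occupied by two classical classifiers. Throughout this section, $d\ge2$, $\epsilon\le1/4$, and $0<\kappa\le1/2$. Constants may depend on $\kappa$ and on the regularization parameter.

**4.1 Mean-of-Class Prototype Classifier.** Here $w\propto\Delta$. We use a standard fact about averages.

**Lemma 1.** *Let $\phi(x,y)$ take values in the unit ball of $\mathbb R^d$, and let $k\ge2$ be an integer. The average of $\phi$ over the stream can be estimated with root mean square error $O(1/k)$ using $O(d\log k)$ bits.*

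**Proof.** Use $R$ to draw $k^2$ independent uniform positions in the stream. The average over these positions has root mean square error at most $1/k$. Keep their running sum, rounded after each addition to a $(1/k)$-net of the ball of radius $2k^2$. The net has $k^{O(d)}$ points, and rounding changes the average by at most $1/k$. ∎

**Proposition 5.** *The mean-of-class prototype classifier has $M(d,\epsilon,\kappa)=\Theta(d\log(1/\epsilon))$.*

**Proof.** On $\kappa$-regular data sets, $\Delta/\|\Delta\|$ is a Lipschitz function of the averages of $x$, $yx$, and $y$. Lemma 1 with $k$ of order $1/\epsilon$ and Markov's inequality give the upper bound. For the lower bound, present $(z,+1)$ and $(-z,-1)$ with $z$ uniform on the unit sphere. Lemma 2 in appendix A, applied to the final state and $R$, gives $M\ge\frac23(d-1)\log(1/\epsilon)-1$. ∎

Propositions 3 and 5 give a dichotomy for invariant classifiers that are stable wherever they return a hyperplane. Either the axis is the prototype axis whenever both are defined, and $O(d\log(1/\epsilon))$ bits suffice, or $\Omega(\Gamma(d,\epsilon))$ bits are needed.

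**4.2 Fisher Linear Discriminant.** For a fixed $\lambda>0$, consider the regularized discriminant

$$w\propto(\Sigma+\lambda\sigma^2I)^{-1}\Delta. \tag{4.1}$$

Replacing $\Sigma$ by the pooled within-class covariance gives the same direction, since the two matrices differ by a multiple of $\Delta\Delta^t$. The classifier is invariant. It is stable wherever $\Delta\ne0$, because $\Delta$, $\Sigma$, and $\sigma^2$ change by $O(\rho)$ on $\rho$-close data sets. On the data set

$$\mathcal D_*=\{((1,0),+1),\ ((2,2),+1),\ ((0,0),-1)\}, \tag{4.2}$$

the vector $\Delta=(3/2,1)$ is not an eigenvector of $\Sigma$, so proposition 3 applies. The matching upper bound is as follows (see appendix B for the proof):

**Proposition 6.** *The classifier of equation 4.1 has $M(d,\epsilon,\kappa)=O(\Gamma(d,\epsilon))$. Hence the order of the bound in proposition 3 cannot be improved in any regime of $d$ and $\epsilon$.*

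For $d\ge1/\epsilon$, this is $O(d/\epsilon)$ bits, whereas the deterministic method of Shi and Phillips (2021) stores $O(d/\epsilon)$ real numbers. Randomization lets us spend a constant number of bits per stored coordinate on average.

## 5 Margin Classifiers

In this section we check the hypotheses of proposition 3 for the usual margin classifiers. The data set $\mathcal D_*$ serves for all of them. We do not claim that the resulting bounds are tight.

**5.1 Hard Margin.** The normal of the hard margin SVM points along the shortest vector in the difference of the two convex hulls. For a $\rho$-close data set, this convex set moves by at most $2\rho$ in Hausdorff distance, so the classifier is stable at every separable data set. On $\mathcal D_*$, it returns $(1,0)$, which is not parallel to $\Delta$.

**5.2 Soft Margin.** Let $w\propto v$, where $(v,b)$ minimizes

$$\frac{\lambda\sigma^2}2\|v\|^2+\frac1n\sum_i\ell\big(y_i(v^tx_i+b)\big)$$

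and $\ell$ is the hinge, squared hinge, or logistic loss. These classifiers are invariant. At the optimum, $v=\sum_i\alpha_iy_ix_i$ and $\sum_i\alpha_iy_i=0$, where $-n\lambda\sigma^2\alpha_i\le0$ is a subgradient of $\ell$ at the $i$th margin. The $\alpha_i$ cannot all vanish, since then $v=0$ and some margin would be nonpositive.

On $\mathcal D_*$, we therefore have $\alpha_1+\alpha_2=\alpha_3>0$ and $v\ne0$. If $v$ were parallel to $\Delta$, then $\alpha_1=\alpha_2=\alpha_3/2$, and the two positive examples would have equal margins. For the smooth losses, this is because $\ell'$ is injective where it is nonzero. For the hinge loss, both coefficients would be strictly between their bounds, so both margins would be 1. Since $\Delta^t(x_2-x_1)\ne0$, this is impossible.

For data sets $\rho$-close to $\mathcal D_*$ with $\rho$ small, comparison with $(v,b)=0$ confines the minimizers to a ball whose radius does not depend on the dimension. On this ball, the objective changes by $O(\rho)$. Its minimum over $b$ is strongly convex in $v$, so $v$ moves by $O(\sqrt\rho)$. All three classifiers are thus stable at $\mathcal D_*$ and need $\Omega(\Gamma(d,\epsilon))$ bits, for every $\lambda>0$.

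## 6 Role of the Hypotheses

The following classifiers have the form $w\propto(I+G)\Delta$ with $0\preceq G\preceq I$. Each leaves the prototype axis, and each can be computed with $O(d\log(1/\epsilon))$ bits, by lemma 1 or by storing at most ten examples.

- **Without unitary invariance.** Take $G=\operatorname{diag}(\Sigma)/\sigma^2$.
- **Without translation invariance.** Take $G=\mu\mu^t/(\sigma^2+\|\mu\|^2)$.
- **Without stability.** Take $G=\Sigma/\sigma^2$ if $n\le10$, and $G=0$ otherwise.
- **With two passes.** Take $G=\Sigma/\sigma^2$. The first pass estimates $\mu$, $\Delta$, and $\sigma^2$, and the second averages $(x-\mu)(x-\mu)^t\Delta$.

Label inversion is not used in the lower bound, and scaling serves only to place $\mathcal D_0$ in the unit ball.

## 7 Discussion

Every invariant linear classifier can be described by two prototypes once it has been trained. We showed that among stable ones, only those that use the mean-of-class axis can also be trained in the space of a few prototypes. Any other choice of axis costs at least as much, up to a constant, as the regularized Fisher discriminant. This characterizes the classical prototype axis by its memory, without reference to a loss function or to a model of the data.

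The result has three limits. The constant in proposition 3 depends on the classifier, as it must, since a classifier can stay arbitrarily close to the prototype axis. The order of presentation is the worst one, and we prove nothing about random orders. Finally, we constrain the projection stage and not the threshold.

For models of categorization, the result describes a trade-off. A stable, coordinate-free learner with little memory must either project onto the difference of the class means or show effects of presentation order. It remains open which levels of memory above $\Gamma$ are attained by invariant classifiers and whether there are further gaps between them.

## Appendix A: Proof of Proposition 1

We hide a random subspace in the first part of the stream and probe it with the second part. This device is familiar from lower bounds for specific problems (Woodruff, 2014; Dagan et al., 2019). Here the probes are supplied by the symmetries of the simplex, so that we never have to compute the classifier. We begin with a form of Fano's inequality.

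**Lemma 2.** *Let $Y$ be a random vector, and let $V$ and $Q$ be random variables. Suppose that given $V$, the vector $Y$ is uniform on a sphere of dimension $N\ge1$ and radius $r>\epsilon$. Suppose also that some function of $Q$ is within $\epsilon$ of $Y$ or of $-Y$ with probability at least $2/3$. Then*

$$I(Q;Y\mid V)\ge\tfrac23N\log(r/\epsilon)-1.$$

**Proof.** A ball of radius $\epsilon$ meets the sphere in at most a cap, smaller than a hemisphere, whose base has radius at most $\epsilon$. Rescale to $r=1$. The cap has area at most $\int_{\|u\|\le\epsilon}(1-\|u\|^2)^{-1/2}du$, with $u\in\mathbb R^N$. The substitution $u=\epsilon u'$ shows that this is at most $\epsilon^N$ times the area of a hemisphere.

If $Q$ and $Y$ were conditionally independent given $V$, the event in the statement would therefore have probability at most $(\epsilon/r)^N$. The conditional mutual information is the relative entropy between the true law and this conditionally independent one. Data processing, applied to the indicator of the event, gives the bound. ∎

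Let $s$ be the left side of equation 3.1. We may assume that $s>4\epsilon$ and that $M$ is finite.

*The streams.* Write $\mathbb R^d=\mathbb R^p\oplus W$. The Gram matrix of $x_1,\dots,x_k$ is invariant under permutations. Hence, for each permutation $\pi$, there is an orthogonal map $U_\pi$ of $\mathbb R^p$ with $U_\pi x_i=x_{\pi(i)}$.

Let $Z:\mathbb R^k\to W$ be a uniformly random linear isometry, independent of $R$. The stream $\mathcal D(Z,\pi)$ presents first the patterns $x_i+\delta Zf_i$, $i=1,\dots,k$, and then the images under $U_\pi$ of the other patterns of $\mathcal D$, all with their original labels.

Consider the isometry that equals $U_\pi$ on $\mathbb R^p$ and sends $f_i$ to $Zf_{\pi(i)}$. It maps $\mathcal D$ onto a reordering of $\mathcal D(Z,\pi)$. This stream is therefore $\kappa$-regular, and the component of its normal in $W$ is

$$Za^\pi,\qquad\text{where }a^\pi=\sum_ia_if_{\pi(i)}.$$

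Let $S$ be the state of the learner after the first $k$ examples. These examples do not depend on $\pi$, and the later ones do not depend on $Z$. From $(S,R)$ we can thus complete the run for any $\pi$ and project the output onto $W$. With probability at least $2/3$, the result is within $\epsilon$ of $\pm Za^\pi$.

*The probes.* Put $e=\sum_if_i$. For a uniformly random $\pi$, the vector $a^\pi-\bar ae$ has second moment matrix $s^2/(k-1)$ times the projection onto $e^\perp$. If a subspace $E$ contains $e$ and has dimension at most $j\le\lceil k/2\rceil$, then

$$\mathbb E\operatorname{dist}(a^\pi,E)^2\ge s^2\,\frac{k-j}{k-1}\ge\frac{s^2}2.$$

We can therefore choose $\pi_1,\dots,\pi_{\lceil k/2\rceil}$ one after another so that each $a^{\pi_j}$ is at distance at least $s/2$ from the span of its predecessors.

*The information in the state.* Let $Y_j=Za^{\pi_j}$. Given $Y_1,\dots,Y_{j-1}$, the vector $Y_j$ is uniform on a sphere of radius at least $s/2$ and dimension $d-p-j\ge d/2$. Since $d\ge6$ and $s>4\epsilon$, lemma 2 gives

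$$I(S,R;Y_j\mid Y_1,\dots,Y_{j-1})\ge\frac d3\log\frac s{2\epsilon}-1\ge\frac d6\log\frac s{2\epsilon}.$$

The string $R$ is independent of $Z$, and $S$ has at most $2^M$ values. By the chain rule,

$$M\ge I(S,R;Y_1,\dots,Y_{\lceil k/2\rceil})\ge\frac{kd}{12}\log\frac s{2\epsilon}.$$

This proves proposition 1. ∎

## Appendix B: Proof of Proposition 6

We combine three known ideas: unbiased sampling of singular values (Wang et al., 2018), subtractive dithering (Schuchman, 1964), and a merge tree whose capacities shrink geometrically away from the root (Karnin, Lang, & Liberty, 2016). We write $\|\cdot\|_*$ for the nuclear norm and $\|\cdot\|_F$ for the Frobenius norm.

**Lemma 3 (unbiased compression).** *Let $K\ge1$ and $0<\eta\le1$. A $d\times d$ matrix $A$ with $\|A\|_*=O(1)$ can be replaced by a random matrix $\hat A$ with the following properties.*

1. *$\mathbb E\hat A=A$, and $\mathbb E\|(\hat A-A)q\|^2\le4/K^2$ for each fixed unit vector $q$.*
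2. *$\mathbb E\|\hat A-A\|_F^2=O(1/K)$.*
3. *$\|\hat A\|_*\le(1+\eta)^2(\|A\|_*+1/K)$.*
4. *$\hat A$ is determined by $R$ and $O\big(d\min(d,K)\log((2+K/d)/\eta)\big)$ bits.*

**Proof.** Take a singular value decomposition $A=\sum_j\theta_ju_jv_j^t$ with $\theta_j>0$. Put

$$p_j=\min(1,K\theta_j),\qquad\nu_j=\lceil K\theta_j\rceil,\qquad\tilde u_j=\frac{K\theta_j}{p_j\nu_j}u_j,\qquad\eta_j=\frac\eta{\nu_j},$$

so that $\|\tilde u_j\|\le1$.

Lay half-open intervals of lengths $p_j$ end to end, and keep $j$ if its interval meets a uniformly shifted copy of $\mathbb Z$. Index $j$ is kept with probability $p_j$. The number of kept indices is at most $\lceil\sum_jp_j\rceil=O(\min(d,K))$. Every index with $p_j=1$ is kept, and so

$$\sum_{\rm kept}\max(\theta_j,1/K)\le\|A\|_*+1/K. \tag{B.1}$$

For each kept $j$, round $\tilde u_j$ and $v_j$ by the map $z\mapsto h(\operatorname{round}(z/h+\xi)-\xi)$. Here $h=\eta_j/\sqrt d$, and each $\xi$ is a fresh uniform point of $[-\frac12,\frac12]^d$ read from $R$. The rounding errors are independent and uniform on $[-h/2,h/2]^d$. They have mean zero, norm at most $\eta_j$, and covariance at most $\eta_j^2I/d$. Calling the rounded vectors $\hat u_j$ and $\hat v_j$, we set

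$$\hat A=\sum_{\rm kept}\frac{\nu_j}K\,\hat u_j\hat v_j^t.$$

This matrix is unbiased, and the variances due to sampling and to rounding add.

Only the indices with $p_j<1$, for which $\nu_j=1$, contribute sampling error. Since the $u_j$ are orthogonal, sampling contributes $K^{-2}\sum_jp_j(1-p_j)(v_j^tq)^2\le K^{-2}$ in property 1. It contributes at most $K^{-2}\sum_jp_j=O(1/K)$ in property 2. Rounding a kept term contributes at most $K^{-2}((v_j^tq)^2+2/d)$ in property 1 and at most $3K^{-2}$ in property 2. Summing over the kept terms proves both properties.

A kept term has nuclear norm at most $(1+\eta)^2\max(\theta_j,1/K)$, so equation B.1 gives property 3.

Finally, a kept term is described by $\nu_j$ and two integer vectors of norm at most $2\sqrt d/\eta_j$. By a volume count, this takes $O(d\log(2\nu_j/\eta))$ bits. There are $O(\min(d,K))$ kept terms, and their $\nu_j$ sum to $O(K)$. Concavity of the logarithm gives property 4. ∎

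**Lemma 4 (second moments).** *Let $k\ge2$ be an integer, and let $T=\frac1n\sum_ix_ix_i^t$, where $\|x_i\|\le1$. A one-pass algorithm with $O(\Gamma(d,1/k))$ bits returns a matrix $\hat T$ such that*

$$\mathbb E\|(\hat T-T)q\|^2=O(1/k^2)\ \text{ for each fixed unit vector }q,\qquad\mathbb E\|\hat T-T\|_F^2=O(1/k).$$

**Proof.** Put $k_0=\min(k,d)$, $L=\lfloor\log k_0\rfloor$, and $J=\lceil k/k_0\rceil^2$. Draw $N=J4^L\ge k^2/4$ independent uniform positions in the stream. The second moment matrix of this sample is within $2/k$ of $T$ in root mean square Frobenius norm. It remains to approximate that matrix, conditionally on the sample.

Split the sample, in order of arrival, into $J$ blocks of $4^L$ patterns. Arrange each block as the leaves of a complete 4-ary tree whose root has depth 0. A leaf compresses $xx^t$ by lemma 3. An internal node compresses the average of its four children as soon as they are available, and the children are then discarded. At depth $j$, we use

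$$K_j=(2/3)^jk_0\ge1,\qquad\eta=2^{-j}.$$

When a root is complete, we add $1/J$ times its matrix to an accumulator, initially zero, and compress the accumulator with $K=kJ$ and $\eta=1/J$. Every compression uses fresh randomness. The final accumulator is $\hat T$.

*Norms.* We have $\sum_j1/K_j\le3$ and $\prod_j(1+2^{-j})^2\le e^4$. By property 3, all matrices in the trees have nuclear norm at most $4e^4$. The accumulator has nuclear norm at most $e^2(4e^4+1)$. Lemma 3 thus applies throughout with absolute constants.

*Errors.* Each compression error has mean zero given the past, so the mean square errors add. There are $J4^j$ nodes at depth $j$, and each enters $\hat T$ with weight $4^{-j}/J$. For a fixed $q$, the total is at most

$$\frac1J\sum_j\frac{4^{1-j}}{K_j^2}+\frac{4J}{(kJ)^2}\le\frac4{Jk_0^2}\sum_{j\ge0}\Big(\frac9{16}\Big)^j+\frac4{k^2}=O(1/k^2).$$

In Frobenius norm, the same computation gives $O(1/(Jk_0))+O(1/k)=O(1/k)$.

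*Memory.* Between examples, at most three matrices are stored at each depth. They take $\sum_jO(dK_j(j+1))=O(dk_0)$ bits. If $k\le d$, then $J=1$, and the accumulator takes $O(dk)$ bits. If $k>d$, then $J\le4(k/d)^2$, and it takes $O(d^2\log(2+k/d))$ bits. ∎

We can now prove proposition 6. Let $H=\Sigma+\lambda\sigma^2I$ and $v=H^{-1}\Delta$. On a $\kappa$-regular data set,

$$1\ge\sigma^2\ge\frac{n_+n_-}{n^2}\|\Delta\|^2\ge\kappa^4.$$

Hence $\|H^{-1}\|=O(1)$, and $\|v\|$ lies between two positive constants.

Lemma 1 provides estimates $\hat\mu$, $\hat\Delta$, and $\hat\sigma^2$ using $O(d\log k)=O(\Gamma(d,1/k))$ bits. With $\hat T$ from lemma 4, put

$$\hat H=\hat T-\hat\mu\hat\mu^t+\lambda\hat\sigma^2I.$$

The vector $v$ does not depend on $R$. By Markov's inequality, for large $k$, the following hold simultaneously with probability at least $2/3$:

$$\|\hat H-H\|=O(k^{-1/2}),\qquad\|(\hat H-H)v\|=O(1/k),\qquad\|\hat\Delta-\Delta\|=O(1/k).$$

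The first bound gives $\|\hat H^{-1}\|=O(1)$, and then

$$\|\hat H^{-1}\hat\Delta-v\|=\big\|\hat H^{-1}\big(\hat\Delta-\Delta-(\hat H-H)v\big)\big\|=O(1/k).$$

We take $k$ to be a sufficiently large multiple of $\lceil1/\epsilon\rceil$ and output the unit vector along $\hat H^{-1}\hat\Delta$. ∎
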